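\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}

\title{The Weight Threshold for Coalitional Manipulation of Borda}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted Borda election, a voter of weight $w$ gives each candidate $w$ points for every candidate ranked below it. We study manipulation by $k\ge2$ voters of weights $w_1\ge\dots\ge w_k$ and total weight $W$, who face non-manipulators of total weight $V$. When the weights are part of the input, we show that for every fixed $k$ the complexity changes at $V=\tau(w)$, where
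\[
\tau(w)=\min\Bigl\{W,\ 2(W-w_1),\ 2W-\frac{9w_1w_2}{2(w_1+w_2)}\Bigr\}.
\]
If $V\le\tau(w)-\delta W$ for a fixed $\delta>0$, the problem is in P, and the coalition always succeeds once there are enough candidates. In every neighborhood of weight ratios with $V\ge\tau(w)$, it is strongly NP-complete, even with at most eight non-manipulators. The boundary $V=W$ conjectured by Shen, Tang and Deng is therefore correct in this model exactly when $w_1\le W/2$ and $W/w_1+W/w_2\ge 9/2$. We also prove that the same two inequalities decide when a sum of dependent uniform random variables of lengths $w_1,\dots,w_k$ can have every distribution that the convex order allows.
\end{abstract}

\section{Introduction}

With three or more candidates, every onto, non-dictatorial voting rule sometimes rewards an insincere vote \cite{gibbard,satterthwaite}. A rule may still be protected by the cost of finding such a vote \cite{btt}. For the Borda rule, manipulation by a coalition is NP-hard with three candidates and many weighted voters \cite{csl}, and also with many candidates and two unweighted manipulators \cite{bnw,dknw}. These results do not say how strong a coalition can be before the protection disappears.

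Shen, Tang and Deng \cite{std} raised this question. They considered two manipulators of weight $1$ and two non-manipulators, one of weight $1$ and one of arbitrary weight. They showed that manipulation is easy as long as the total weight $V$ of the non-manipulators is at most the total weight $W$ of the manipulators, and NP-hard beyond that. They conjectured that $V=W$ is the boundary in every weighted Borda election with several manipulators and non-manipulators.

This paper determines the boundary for every coalition of $k\ge2$ manipulators, in the usual model where the weights are part of the input. If the manipulators have weights $w_1\ge\dots\ge w_k$, the boundary is
\begin{equation}\label{eq:tau}
\tau(w)=2W-M(w),\qquad\text{where}\quad M(w)=\max\Bigl\{W,\ 2w_1,\ \frac{9w_1w_2}{2(w_1+w_2)}\Bigr\}.
\end{equation}
Suppose that the coalition's candidate has $n$ rivals. If $V\le\tau(w)-CW(\log n)/n$, where $C$ is an absolute constant, a manipulation always exists and we find one in polynomial time (Theorem~\ref{thm:easy}). In the other direction, fix $k$ and any ratios $w_j/W$ and $V/W$ with $V\ge\tau(w)$. Manipulation is strongly NP-complete on the elections whose ratios lie within any fixed positive distance of these (Theorem~\ref{thm:hard}). The reduction perturbs the weights slightly, so it makes no claim about an exactly prescribed weight vector such as $(1,\dots,1)$.

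Call a coalition \emph{balanced} if $\tau(w)=W$, that is, if
\[
w_1\le \frac W2\qquad\text{and}\qquad \frac{W}{w_1}+\frac{W}{w_2}\ge\frac92 .
\]
The conjectured boundary is right for balanced coalitions and wrong for all others. For example, $(4,4,1)$ is balanced. The coalition $(5,5,1)$ has weight $11$ but threshold $10.75$, and $(1,1)$ has threshold $7/4$. The last value is consistent with the algorithm of \cite{std}, which faces only two non-manipulators.

The algorithm rests on a result in probability. A sum of dependent uniform variables on $[0,w_1],\dots,[0,w_k]$ is always dominated in convex order by the uniform distribution on $[0,W]$. We prove that every dominated distribution arises as such a sum if and only if $w$ is balanced (Theorem~\ref{thm:uniform}).

\paragraph{Related Work}
A single manipulator can use the greedy algorithm of \cite{btt}. The hardness proofs for two manipulators \cite{bnw,dknw,std} start from a numerical matching problem of Yu, Hoogeveen and Lenstra \cite{yhl}, and so does ours. Zuckerman, Procaccia and Rosenschein \cite{zpr} find a manipulation, whenever one exists, with one extra voter of maximum weight. Yang and Guo \cite{yg} give exact exponential algorithms. Keller, Hassidim and Hazon \cite{khh} approximate the best winning margin within $O(W\sqrt{n\log n})$ by a randomized algorithm. For balanced coalitions we obtain $O(W\log n)$ deterministically (Corollary~\ref{cor:approx}).

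Mao, Wang and Wang \cite{mww} proved Theorem~\ref{thm:uniform} for equal lengths: convex order suffices for three or more summands and fails for two. We follow their plan of reducing to two-point distributions and then using joint mixability \cite{ww}. Chaudhary and Khandelwal \cite{ck} describe the sums of two uniform variables of equal length by joint tail bounds. Our rounding step is the halving method of Karmarkar and Karp \cite{kk} and Bohus \cite{bohus}. The subadditive function in Section~\ref{sec:unbalanced} is a standard one in the theory of cutting planes \cite{gj}.

\section{Preliminaries}

The candidates are $c^*$ and its \emph{rivals} $c_1,\dots,c_n$, with $n\ge2$. A vote of weight $v$ awards $vn,v(n-1),\dots,0$ points from top to bottom. An instance of \emph{weighted Borda manipulation} (WBM) lists the weights and votes of the non-manipulators and the weights of $k\ge2$ manipulators. All weights are positive rationals. As in \cite{std}, a manipulation is \emph{successful} if no rival ends with more points than $c^*$. The question is whether a successful manipulation exists. This problem is in NP.

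The \emph{lead} $T_i$ of $c_i$ is its score from the non-manipulators minus that of $c^*$. We may assume that every manipulator ranks $c^*$ first. The vote of manipulator $j$ is then a permutation $y_j$ of $[n]=\{1,\dots,n\}$, where the \emph{place} $y_j(i)$ is the distance of $c_i$ below $c^*$. The manipulation is successful exactly when
\[
S_i:=\sum_{j=1}^k w_j\,y_j(i)\ \ge\ T_i\qquad\text{for all } i .
\]

Definition \eqref{eq:tau} gives $0<\tau(w)\le W$, and it shows that a balanced coalition has at least three members. To \emph{merge} two manipulators is to replace them by one who carries their combined weight.

\begin{lemma}\label{lem:merge}
If $k\ge4$, merging the two lightest manipulators does not change $M(w)$.
\end{lemma}
\begin{proof}
The function $H(x,y)=9xy/(2(x+y))$ increases in both arguments. So $M(w)$ is the largest of $W$, all $2w_i$, and all $H(w_i,w_j)$ with $i\ne j$. The weights $w_1,w_2$ survive the merge. The new weight $x$ satisfies $2x\le W$ and $x\le\frac23(W-w_1)$. By the Cauchy--Schwarz inequality,
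\[
\frac1{w_1}+\frac1x\ \ge\ \frac1{w_1}+\frac{3/2}{W-w_1}\ \ge\ \frac{(1+\sqrt{3/2})^2}{W}\ >\ \frac{9}{2W}.
\]
Hence $H(w_i,x)\le H(w_1,x)<W$ for every $i$.
\end{proof}

Write $\U[a,b]$ for the uniform distribution on $[a,b]$. For bounded random variables or their laws, the \emph{convex order} $G\preceq G'$ means that $\E\phi(G)\le\E\phi(G')$ for all convex $\phi$. Equivalently, $\E G=\E G'$ and $\E(u-G)_+\le\E(u-G')_+$ for all real $u$. Distributions are \emph{jointly mixable} if some random variables with these distributions have a constant sum.

\begin{lemma}[Wang and Wang \cite{ww}]\label{lem:ww}
Let $F_1,F_2,F_3$ have densities on their supports $[a_j,b_j]$ that are all nonincreasing or all nondecreasing, and let $m_j$ be their means. They are jointly mixable if and only if
\[
\max_j\,(b_j-a_j)\ \le\ \min\Bigl\{\sum_j(m_j-a_j),\ \sum_j(b_j-m_j)\Bigr\}.
\]
\end{lemma}
The first sum attains the minimum for nonincreasing densities, and the second does for nondecreasing ones.

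We build non-manipulators from \emph{block pairs}. Given an ordered partition of the candidates, a block pair of weight $v$ consists of two voters, each of weight $v$. Both rank the blocks in the given order, from bottom to top, and they use opposite orders inside each block. Split the rivals into sets $R_0,R_1,R_2$ of sizes $n_0,n_1,n_2$. Take a pair of weight $v_1$ for $(R_0,\{c^*\},R_1,R_2)$ and a pair of weight $v_2$ for $(R_0,\{c^*\},R_1\cup R_2)$. The leads in $R_0,R_1,R_2$ are then
\begin{equation}\label{eq:blocks}
\begin{gathered}
\Lambda_0=-(v_1+v_2)(n_0+1),\qquad \Lambda_1=v_1(n_1+1)+v_2(n_1+n_2+1),\\
\Lambda_2=\Lambda_1+v_1(n_1+n_2).
\end{gathered}
\end{equation}
A pair of weight $0$ is omitted.

\section{Efficient Manipulation for $V<\tau(w)$}

\begin{theorem}\label{thm:easy}
There are an absolute constant $C$ and a polynomial-time algorithm that, for any number $k\ge2$ of manipulators, finds a successful manipulation whenever
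\[
V\le\tau(w)-CW\,\frac{\log n}{n}.
\]
For fixed $k$ and $\delta>0$, WBM restricted to $V\le\tau(w)-\delta W$ is in P.
\end{theorem}

We first solve a continuous version of the problem and then round the solution.

\subsection{Sums of Uniform Variables}

\begin{theorem}\label{thm:uniform}
Let $k\ge2$ and let $w_1\ge\dots\ge w_k>0$ be real. Call a law \emph{attainable} if it is the law of $Y_1+\dots+Y_k$ for some, possibly dependent, $Y_j\sim\U[0,w_j]$. Every law $G\preceq\U[0,W]$ is attainable if and only if $w$ is balanced.
\end{theorem}

In this subsection we scale so that $W=1$. The first lemma cuts a uniform distribution into two monotone pieces.

\begin{lemma}\label{lem:split}
Let $p,q>0$ with $p+q=1$, and let $\alpha,\beta\in[0,1]$. Then $\U[0,x]=pF+qF'$ for some distributions $F,F'$ with the following properties.
\begin{itemize}
\item $F$ has a nonincreasing density on an interval that starts at $0$ and has length at most $x(p+q\alpha)$. Its mean is $x(p+q\alpha\beta)/2$.
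\item $F'$ has a nondecreasing density on an interval that ends at $x$ and has length at most $x(q+p\beta)$. Its mean is $x-x(q+p\alpha\beta)/2$.
\end{itemize}
In particular, the two means differ by $x(1-\alpha\beta)/2$.
\end{lemma}
\begin{proof}
Take $x=1$. Let $f$ equal $1$ on $[0,p-p\beta]$, equal $p\beta/(p\beta+q\alpha)$ on $(p-p\beta,p+q\alpha]$, and vanish afterwards. Then $\int f=p$ and $\int uf(u)\,du=(p^2+pq\alpha\beta)/2$. Use the densities $f/p$ and $(1-f)/q$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
If $k=3$ and $w$ is balanced, every $G\preceq\U[0,1]$ with at most two values is attainable.
\end{lemma}
\begin{proof}
Let $G$ take the values $t_0\le t_1$ with probabilities $p,q>0$. Replacing each $Y_j$ by $w_j-Y_j$ if necessary, assume $p\le q$. We have $\E G=1/2$ and $p(p-t_0)\le\E(p-G)_+\le p^2/2$. So for some $\theta\in[0,1]$,
\[
t_0=\frac{p+q\theta}{2},\qquad 1-t_1=\frac{q+p\theta}{2}.
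\]
Balance means that $w_j\le1/2$ for all $j$ and $1/w_i+1/w_j\ge9/2$ for all $i\ne j$.

\medskip\noindent\emph{Step 1: a construction with two classes.}
Put
\[
\alpha_j=\min\Bigl\{1,\frac{\theta+(1-2w_j)p/q}{2w_j}\Bigr\},\qquad
\beta_j=\min\Bigl\{1,\frac{\theta+(1-2w_j)q/p}{2w_j}\Bigr\},
\]
and $\Sigma=\sum_jw_j\alpha_j\beta_j$. Then $0\le\alpha_j\le\beta_j$, $w_j(p+q\alpha_j)\le t_0$ and $w_j(q+p\beta_j)\le1-t_1$.

Suppose that $\Sigma\ge\theta$. Decrease the $\alpha_j$ until $\Sigma=\theta$, and write $\U[0,w_j]=pF_j+qF_j'$ by Lemma~\ref{lem:split}. The means of the $F_j$ add up to $t_0$, and their supports have length at most $t_0$. By Lemma~\ref{lem:ww} they can be coupled with constant sum $t_0$. In the same way, the $F_j'$ can be coupled with constant sum $t_1$. Choosing between the two couplings with probabilities $p$ and $q$ attains $G$.

\medskip\noindent\emph{Step 2: when this construction fails.}
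Return to the original $\alpha_j$ and let $v=(1+\theta)/2$. There are three kinds of index.
\begin{itemize}
\item A \emph{full} index has $\alpha_j=\beta_j=1$. It contributes $w_j$ to $\Sigma$.
\item A \emph{mixed} index has $\alpha_j<1=\beta_j$. It contributes $\theta/2+(1/2-w_j)p/q\ge\theta/2$.
\item An \emph{inner} index has $\beta_j<1$. Since $p/q+q/p\ge2$, it contributes at least $(v-w_j)^2/w_j=w_j-2v+v^2/w_j$.
\end{itemize}
Let $m$ be the number of inner indices and $h$ the sum of $1/w_j$ over them. If two indices are mixed, then $\Sigma\ge\theta$. If none is mixed, then
\[
\Sigma-\theta\ge hv^2-2(m+1)v+2 .
\]
This is nonnegative for $m=0$. For $m=1,2,3$ it is nonnegative because $h$ is at least $2$, $9/2$, $9$ respectively, so that $h\ge(m+1)^2/2$. If exactly one index is mixed, and its weight is $b$, then
\[
\Sigma-\theta\ge hv^2-(2m+1)v+\tfrac32-b .
\]
This is nonnegative for $m=0$. For $m=2$ it suffices that $4h(\frac32-b)\ge25$. That follows from $h\ge9/2$ when $b\le1/9$, and from $h\ge4/(1-b)$ when $b\ge1/9$.

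So we may assume that $\Sigma<\theta$ and that there is one index of each kind. Call the inner, mixed and full weights $a$, $b$ and $c$. With $x=1/2-b\ge0$ we have $c=x+1/2-a$ and
\[
c+\frac{xp}{q}\ <\ \frac\theta2-\frac{(v-a)^2}{a}\ \le\ \min\Bigl\{\frac{\theta(1-\theta)}2,\ \frac{5a}4-\frac12\Bigr\}.
\]
The first bound in the minimum uses $a\le1/2\le v$. The second comes from substituting $\theta/2=v-1/2$ and maximizing over $v$. The first bound gives
\begin{equation}\label{eq:fail}
c<\tfrac18,\qquad 2c<\theta<1-2c,\qquad b\ge\tfrac12-c>\tfrac38 .
\end{equation}
The second gives $x/q<9a/4-1$. We claim that $9a/4-1\le x/(2b)$. If $b\le2/5$, the left side is at most $1/8$ and the right side is at least $1/8$. If $b\ge2/5$, balance gives $a\le2b/(9b-2)$, and so
\[
\frac{9a}4-1\le\frac{4-9b}{18b-4}\le\frac{1-2b}{4b}=\frac{x}{2b}.
\]
Thus $x/q<x/(2b)$, which implies $q>2b$.

\medskip\noindent\emph{Step 3: a construction with three classes.}
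Let $\kappa=0$ if $\theta\le2b(1-2c)$ and $\kappa=1$ otherwise, and put $\rho=(\theta-2c\kappa)/(2b)$. Then
\[
2c\le\rho\le1-2c .
\]
For $\kappa=0$ this follows from $\rho\ge\theta>2c$ and the choice of $\kappa$. For $\kappa=1$, \eqref{eq:fail} gives $b(1-4c)\ge c$, and hence
\[
4bc\le2b(1-2c)-2c<\theta-2c<1-4c\le2b(1-2c).
\]

We use three classes, with the following probabilities and conditional laws.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Class & Probability & Weight $a$ & Weight $b$ & Weight $c$\\
\hline
0 & $p$ & $\U[0,ap]$ & $\U[bq\rho,\,bq\rho+bp]$ & $\U[\kappa cq,\,\kappa cq+cp]$\\
1 & $q\rho$ & $\U[a-aq\rho,\,a]$ & $\U[0,\,bq\rho]$ & $H_1$\\
2 & $q(1-\rho)$ & $\U[ap,\,a-aq\rho]$ & $\U[bq\rho+bp,\,b]$ & $H_2$\\
\hline
\end{tabular}
\end{center}
Class 0 leaves a subinterval of $[0,c]$ of length $cq$. We require $\rho H_1+(1-\rho)H_2$ to be uniform on it, which makes all three marginals correct. We also require the mean of $H_1$ minus the mean of $H_2$ to be $bp-(a-b)q/2$. This number is at least $-cq/2$ because $a\le b+c$, and at most $cq/2$ because $q\ge2b$. So Lemma~\ref{lem:split}, reflected if necessary, provides $H_1$ and $H_2$ with monotone densities.

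The means in class 0 add up to $p/2+bq\rho+\kappa cq=t_0$. The means in classes 1 and 2 have equal sums, by the second requirement. Since the overall mean is $1/2$, that common sum is $t_1$.

Finally, consider a class of probability $\pi$. Its three densities are monotone in a common direction, because two of them are constant. They are bounded by $1/(a\pi)$, $1/(b\pi)$ and $1/(c\pi)$. So the means are at distance at least $a\pi/2$, $b\pi/2$ and $c\pi/2$ from either end of their supports, and both sums in Lemma~\ref{lem:ww} are at least $\pi/2$. Every support has length at most $\pi/2$; for $H_1$ and $H_2$ this holds because $\pi\ge2cq$. Each class is therefore jointly mixable, and $G$ is attainable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Suppose that $w$ is not balanced. If $w_1>1/2$, the constant $1/2$ is not attainable. If $1/w_1+1/w_2<9/2$, let $G$ be uniform on $\{1/3,2/3\}$, so that $G\preceq\U[0,1]$. In a coupling that attains $G$, the events $Y_1>1/3$ and $Y_2>1/3$ are disjoint, and each forces $G=2/3$. Their total probability is at least $2-(1/w_1+1/w_2)/3>1/2$, a contradiction.

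Now let $w$ be balanced. A uniform variable on $[0,x+x']$ splits proportionally into uniform variables on $[0,x]$ and $[0,x']$. By Lemma~\ref{lem:merge} we may therefore take $k=3$. The attainable laws are closed under mixtures and, by compactness, under weak limits. Every $G\preceq\U[0,1]$ is a limit of finitely valued conditional expectations of itself, and these are dominated too. So we may assume that $G$ has finitely many values $g_1<\dots<g_m$, and use induction on $m$. Lemma~\ref{lem:twopoint} covers $m\le2$.

Let $m\ge3$ and $\Phi(u)=\E(u-X)_+-\E(u-G)_+\ge0$, where $X\sim\U[0,1]$. The derivative of $\Phi$ jumps down at each $g_i$, so $\Phi(g_i)>0$.

Suppose that $\Phi(u)=0$ for some $u\in(g_1,g_m)$. Then $\Phi'(u)=0$, so $\Pr[G<u]=u$ and $\E[G\mid G<u]=u/2$. It follows from $\Phi\ge0$ that the laws of $G$ given $G<u$ and given $G>u$ are dominated by $\U[0,u]$ and $\U[u,1]$. By induction and rescaling, they are attained with $Y_j\sim\U[0,uw_j]$ and with $Y_j\sim\U[uw_j,w_j]$. Mixing the two couplings attains $G$.

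Otherwise $\Phi>0$ on $[g_1,g_m]$. Move the vector of $m$ probabilities along a line that preserves the total mass and the mean. This does not change $\Phi$ outside $[g_1,g_m]$. In each direction, stop when a probability reaches $0$ or $\Phi$ acquires a zero in $[g_1,g_m]$. Both endpoints are attainable, by induction or by the previous paragraph, and $G$ is a mixture of them.
\end{proof}

\subsection{From Distributions to Votes}

Let $\Pi_n$ be the convex hull of the permutations of $(1,\dots,n)$. The next lemma says that, up to a small error, any coalition can do as well as a weight $\tau(w)$ that may be divided freely among votes.

\begin{lemma}\label{lem:round}
Given rational weights $w$ and a rational point $x\in\Pi_n$, one can compute in polynomial time votes with $S_i\ge\tau(w)x_i-C_0W\log n$ for all $i$. Here $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:merge} assume $k\le3$. Write $\tau=\tau(w)$ and $M=M(w)$, and number the rivals so that $x_1\le\dots\le x_n$.

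\medskip\noindent\emph{A fractional solution.}
Let $I$ be uniform on $[n]$ and $G=\tau(x_I-\frac12)/n$. Then $G\preceq\U[0,\tau]$. Indeed, for convex $\phi$ the quantity $\E\phi(G)$ is convex in $x$, and at a vertex of $\Pi_n$ the required bound is Jensen's inequality. Hence
\[
G+M-W\ \preceq\ \U[M-W,\,W]\ \preceq\ \U[0,M].
\]
Add imaginary manipulators of total weight $M-W$, each no heavier than $w_k$. The enlarged coalition has weight $M$ and is balanced. By Theorem~\ref{thm:uniform}, $G+M-W$ can be realized as a sum of uniform variables, one for each member. The imaginary members contribute at most $M-W$. So the real ones have variables $Y_j\sim\U[0,w_j]$, coupled with $I$, such that $\sum_jY_j\ge G$.

Call a tuple $(i,y_1,\dots,y_k)\in[n]^{k+1}$ \emph{good} if $\sum_jw_jy_j\ge\tau(x_i-\frac12)$. The random tuple with $i=I$ and $y_j=\lceil nY_j/w_j\rceil$ is good, and each of its coordinates is uniform on $[n]$. So there are numbers $\xi\in[0,1]$, one for each good tuple, such that the tuples with a given value in a given coordinate have total $1$. We find such numbers by linear programming.

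\medskip\noindent\emph{Rounding.}
Let $F$ be the set of tuples with fractional $\xi$, and suppose $|F|\ge16$. For each coordinate, sort $F$ by that coordinate and cut it into consecutive groups of $16$, the last possibly smaller. There are at most $|F|/4+4\le|F|/2$ groups in all. Move $\xi$ to a vertex of the polytope in $[0,1]^F$ on which all group sums keep their values. At most $|F|/2$ entries remain fractional. For each coordinate and each $m$, the total over the tuples with that coordinate at most $m$ changes by at most $16$.

After $O(\log n)$ such rounds, fewer than $16$ entries are fractional. Round them while keeping the overall total $n$. We now have $n$ good tuples and an integer $D=O(\log n)$ with this property: for each coordinate and each $m$, the number of tuples with that coordinate at most $m$ is within $D$ of $m$.

\medskip\noindent\emph{The votes.}
If $D\ge n$, any votes will do. Otherwise sort the tuples by their first coordinate, and give the $(i+D)$-th tuple to $c_i$ for $i\le n-D$. Its first coordinate is at least $i$. In vote $j$, give these rivals the places $1,\dots,n-D$ in the order of their coordinates $y_j$. A rival with coordinate $y_j$ gets a place of at least $y_j-2D$, so $S_i\ge\tau(x_i-\frac12)-2DW$. The other $D$ rivals take the last $D$ places of every vote, so they have $S_i\ge W(n-D)\ge\tau x_i-DW$.
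\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
In each non-manipulator's vote, number the rivals $1,\dots,n$ from the bottom. Let $x\in\Pi_n$ be the weighted average of these vectors, so that $T_i\le Vx_i$. With $\tau=\tau(w)$, apply Lemma~\ref{lem:round} to the point of $\Pi_n$ with entries $\frac V\tau x_i+(1-\frac V\tau)\frac{n+1}2$. This gives
\[
S_i\ge T_i+(\tau-V)\frac{n+1}{2}-C_0W\log n,
\]
which proves the first claim with $C=2C_0$. If $V\le\tau-\delta W$, that claim applies unless $n$ is bounded in terms of $\delta$. For bounded $n$ and fixed $k$, try all $(n!)^k$ manipulations.
\end{proof}

\begin{corollary}\label{cor:approx}
For a balanced coalition and arbitrary non-manipulators, one can compute in polynomial time votes whose margin $\min_i(S_i-T_i)$ is within $C_0W\log n$ of the best possible.
\end{corollary}
\begin{proof}
Every manipulation has $S/W\in\Pi_n$. Maximize $\min_i(Wx_i-T_i)$ over $x\in\Pi_n$, which is a linear program over doubly stochastic matrices, and apply Lemma~\ref{lem:round}.
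\end{proof}

The threshold in Theorem~\ref{thm:easy} cannot be raised for any weight vector.

\begin{proposition}\label{prop:sharp}
Fix $w$ and $V>\tau(w)$. For all large $n$, there are at most four non-manipulators of total weight $V$ against whom no manipulation succeeds.
\end{proposition}
\begin{proof}
Use \eqref{eq:blocks} with $R_0$ empty. The choice $v_1=0$, $v_2=V/2$ gives every rival the lead $V(n+1)/2$. The average of the $S_i$ is $W(n+1)/2$, and the rival with $y_1(i)=1$ has $S_i\le w_1+(W-w_1)n$. This settles the cases $M(w)=W$ and $M(w)=2w_1$.

Otherwise let $d=M(w)/3\le3W/8$, so that $d/w_1+d/w_2=3/2$. Choose $0<\eta<d$ with $6\eta\le V-\tau(w)$. Take $n_1=\lfloor n/2\rfloor$, $v_1=d$ and $v_2=V/2-d>0$. Then $\Lambda_1\ge(W-2d+3\eta)n-O(1)$ and $\Lambda_2=\Lambda_1+dn$. For $j=1,2$, consider the set of rivals with $w_jy_j(i)\le(w_j-d+\eta)n$. A rival in either set has $S_i<\Lambda_2$, and a rival in both has $S_i<\Lambda_1$. In a successful manipulation, the two sets would be disjoint subsets of $R_1$. But their sizes add up to at least $n/2+\eta n/w_1-2>n_1$.
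\end{proof}

\section{Hardness Results with $\tau(w)=W$}\label{sec:balanced}

We state the hardness theorem for all coalitions. This section sets up the reduction and proves the balanced case, and Section~\ref{sec:unbalanced} proves the rest.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$, shares $\omega_1\ge\dots\ge\omega_k>0$ with sum $1$, a number $\nu\ge\tau(\omega)$, and $\epsilon>0$. WBM is NP-complete on instances with $k$ manipulators and at most eight non-manipulators, whose weights are integers bounded by a polynomial in $n$ and satisfy
\[
|w_j/W-\omega_j|\le\epsilon\ \ \text{for all } j,\qquad |V/W-\nu|\le\epsilon .
\]
\end{theorem}

Since $\tau$ is continuous, we may assume that $\omega$ and $\nu$ are rational. It is enough to use at most six non-manipulators and to bring $V/W$ within $\epsilon$ of $\tau(\omega)$. If $V/W$ is then below $\nu$, two opposite votes of equal weight raise it to $\nu$ without changing any lead. The weights will have a polynomially bounded common denominator, which we clear at the end.

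\begin{definition}
An instance of 2NMTS consists of integers $a_0,\dots,a_{r-1}\in[0,2r-2]$ with sum $r(r-1)$. It asks for permutations $\pi,\pi'$ of $\{0,\dots,r-1\}$ with $\pi(e)+\pi'(e)=a_e$ for all $e$.
\end{definition}

This problem is NP-complete \cite{yhl}; we use the name from \cite{std}. Fix an instance. We may assume that $r$ exceeds any given constant. Asymptotic notation refers to $r\to\infty$, with constants that may depend on $k$, $\omega$ and $\epsilon$.

\paragraph{Construction for the weights}
Let $L=r^5$. Let $P\in[r^3,2r^3)$ be a power of $2$, and let $Q$ be an odd integer within $1$ of $P\omega_2/\omega_1$. Put
\[
w_1=PL^k,\qquad w_2=QL^k,\qquad w_j=\lfloor P\omega_j/\omega_1\rfloor L^k+L^{k-j}\quad(3\le j\le k).
\]
Then $W$ is polynomial in $r$ and $w_j/W=\omega_j+o(1)$. We no longer need the $w_j$ to be sorted. For $0\le e<r$, define
\[
\Gamma_e=PQL^ka_e+e\sum_{j\ge3}w_j,\qquad z^0(e)=(Qe,\,Pe,\,e,\dots,e)\in\mathbb Z^k .
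\]
Note that $\sum_e\Gamma_e=\sum_e\sum_jw_jz^0_j(e)$. The reduction is built around the equations
\begin{equation}\label{eq:gadget}
\sum_{j}w_jz_j(e)=\Gamma_e\qquad(0\le e<r).
\end{equation}

\begin{lemma}\label{lem:gadget}
\textup{(a)} If the 2NMTS instance has a solution, then \eqref{eq:gadget} has a solution in which each sequence $z_j$ is a rearrangement of $z_j^0$.

\textup{(b)} If \eqref{eq:gadget} has an integer solution in which $z_1,z_2$ are injective and all $z_j(e)>-\min\{P,Q\}$, then the 2NMTS instance has a solution.
\end{lemma}
\begin{proof}
For (a), take $z(e)=(Q\pi(e),P\pi'(e),e,\dots,e)$.

For (b), we have $\Gamma_e=O(Wr^4)$ and $w_j=\Omega(W)$. Together with the lower bounds, this gives $|z_j(e)-e|=O(r^4)<L$. Reducing \eqref{eq:gadget} modulo $L,L^2,\dots,L^{k-2}$ shows in turn that $z_k(e),z_{k-1}(e),\dots,z_3(e)$ all equal $e$. What remains is $Pz_1(e)+Qz_2(e)=PQa_e$. Since $P$ and $Q$ are coprime, $\pi(e)=z_1(e)/Q$ and $\pi'(e)=z_2(e)/P$ are integers with sum $a_e$. Both sequences are nonnegative and injective, and together they sum to $r(r-1)$. So both are permutations of $\{0,\dots,r-1\}$.
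\end{proof}

Two light non-manipulators are enough to set a few leads exactly.

\begin{lemma}\label{lem:fine}
Let $E$ be a set of at most $n/4$ rivals, each with an integer $\delta_i\in[-n/2,n/2]$. One can construct two votes of weight $1$ that add $\delta_i$ to the lead of each $c_i\in E$ and change every other lead by at most $|E|+1$.
\end{lemma}
\begin{proof}
Treat $c^*$ as one more member, with $\delta=0$. Give the members in turn a pair of unused scores, one from each vote, with sum $n+\delta_i$. More than $n/2$ pairs have this sum, and at most $2|E|$ of them are blocked. Give the other rivals the remaining scores, in increasing order in one vote and in decreasing order in the other. Their totals are within $|E|+1$ of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard} when $\tau(\omega)=1$]
Let $n=rWL$ and $E=\{c_{n-L+1},\dots,c_n\}$. Choose $r$ members of $E$ and index them by $e$. Define reference votes for the manipulators as follows. Each $c_i\notin E$ has place $i$ in every vote. The chosen rival $e$ has place $n-z_j^0(e)$ in vote $j$. The rest of $E$ fills the remaining places.

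One non-manipulator of weight $W$ votes $c_n\succ\dots\succ c_2\succ c^*\succ c_1$. Using Lemma~\ref{lem:fine}, correct the lead of the chosen rival $e$ to $Wn-\Gamma_e$, and the lead of every other member of $E$ to its value of $S_i$ under the reference votes. These corrections are $O(WL)=o(n)$. Each $c_i\notin E$ has lead at most $(i-1)W+L+1\le iW$. Also $V=W+2$.

If the 2NMTS instance has a solution, rearranging the chosen rivals by Lemma~\ref{lem:gadget}(a) gives a successful manipulation. Conversely, the leads in $E$ add up to $W\sum_{i>n-L}i$, which is the largest possible value of $\sum_{c_i\in E}S_i$. So a successful manipulation has $S_i=T_i$ on $E$. Lemma~\ref{lem:gadget}(b) applies to the numbers $z_j=n-y_j\ge0$ of the chosen rivals.
\end{proof}

\section{Case with $\tau(w)<W$}\label{sec:unbalanced}

When $V<W$ the coalition has points to spare, so adding up the leads no longer forces $S_i=T_i$ for any rival. We use a family of nonlinear inequalities in place of that sum. They are tight only up to a small error. We therefore insert many copies of the 2NMTS instance and show that at least one copy must be solved exactly.

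Keep the weights of Section~\ref{sec:balanced} and set
\[
K=Wr^3,\qquad N=(K+1)L,\qquad n=rWN,\qquad \gamma=1/W .
\]
From here on, all weights, scores and $\Gamma_e$ are divided by $W$. Thus $\sum_jw_j=1$, and every $S_i$ is a multiple of $\gamma$. Let $\mu>0$ be a small rational constant that depends on $\omega$ and $\epsilon$. The constants in $O(\mu)$ below do not depend on $\mu$.

\paragraph{Construction for the reference votes}
We define numbers $d,\ell_1,\dots,\ell_k$ and a list of \emph{streams}. Each stream has a mass, and it has a type $\tA$, $\tB$ or $\tC$ in each vote. The type is always $\tA$ in votes $3,\dots,k$, so we name a stream by its types in votes 1 and 2.

\emph{Case 1: $M(\omega)=2\omega_1>1$.} Let $d=w_1$, $\ell_1=\mu w_1$, and $\ell_j=w_j$ for $j\ge2$.

\emph{Case 2: $M(\omega)>\max\{1,2\omega_1\}$.} Let $d=(3-\mu)w_1w_2/(2(w_1+w_2))$. Let $\ell_j=w_j-d$ for $j=1,2$, and $\ell_j=w_j$ for $j\ge3$. The numbers $\lambda_j=\ell_j/w_j$ satisfy $2(\lambda_1+\lambda_2)=1+\mu$. In this case $\omega_2>4\omega_1/5$, which gives $\lambda_1,\lambda_2>1/6>\mu$.

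\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Stream & $\tA\tA$ & $\tB\tA$ & $\tA\tB$ & $\tB\tC$ & $\tC\tB$\\
\hline
Case 1 & $\mu$ & $1-\mu$ & -- & -- & --\\
\hline
Case 2 & $\mu$ & $\lambda_2-\mu$ & $\lambda_1-\mu$ & $\lambda_2$ & $\lambda_1$\\
\hline
\end{tabular}
\caption{The masses of the streams.}
\label{tab:streams}
\end{table}

Put $\ell=\sum_j\ell_j$. In both cases $d-\ell=M(\omega)-1+O(\mu)+o(1)$. So $d-\ell$ and all $\ell_j$ are bounded below by a positive constant.

Divide the $n$ rivals among the streams in proportion to the masses in Table~\ref{tab:streams}, rounding each size up or down. In a stream of size $m$, the rivals have the \emph{times} $t=n/m,2n/m,\dots,n$. A rival with time $t$ has the following \emph{ideal value} in vote $j$:
\[
Y_j=(n-t)\ell_j+\begin{cases}0&\text{for type }\tA,\\ td&\text{for type }\tB,\\ nd&\text{for type }\tC.\end{cases}
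\]
As $t$ varies, the three types sweep out $[0,n\ell_j]$, $[n\ell_j,nd]$ and $[nd,nd+n\ell_j]$. The intervals of the types that occur in vote $j$ tile $[0,nw_j]$. By Table~\ref{tab:streams}, the total mass of each type is the length of its interval divided by $nw_j$. Hence, for $0\le x\le n$, the number of rivals with $Y_j\le w_jx$ is $x+O(1)$. Sorting the rivals by $Y_j$ therefore gives a vote with $w_jy_j=Y_j+O(1)$.

For $g=1,\dots,K$, let \emph{copy} $g$ consist of the first $r$ rivals of stream $\tA\tA$ after time $gL$, indexed by $e=0,\dots,r-1$. All other rivals are \emph{fillers}. Put
\[
m_{gj}=\lfloor(n-gL)\ell_j/w_j\rfloor .
\]
In vote $j$, move rival $e$ of copy $g$ to place $m_{gj}-z^0_j(e)$, keeping the order of the fillers. The old and new places of copy $g$ are within $O(r^4)$ of $m_{gj}$, while consecutive values of $m_{gj}$ differ by $\Omega(r^5)$. So the copies do not interfere, and each filler moves by at most $r$ places. The resulting votes are the \emph{reference votes}, and $S_i^0$ denotes their sums. In them, every filler has
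\begin{equation}\label{eq:ideal}
w_jy_j=Y_j+O(r).
\end{equation}

\paragraph{Construction for the non-manipulators}
Call a rival \emph{early} if its time is at most $3N$, and \emph{late} otherwise. There are $O(N)$ early rivals, and they include all the copies. Let $R_0$ be the late part of stream $\tA\tA$. Let $R_2$ be the union of the streams $\tB\tC$ and $\tC\tB$, and let $R_1$ contain the remaining rivals.

Take the block pairs of \eqref{eq:blocks}, with $v_1,v_2$ chosen so that
\[
\Lambda_1=n\ell+2N(d-\ell),\qquad \Lambda_2=n\ell+nd+2N(d-\ell),
\]
where both right sides are rounded down to multiples of $\gamma$. In Case 1 the set $R_2$ is empty, so we put $v_1=0$ and impose only the first equation. Up to errors $O(\mu)+o(1)$, the weights are as follows.
\begin{itemize}
\item In Case 1, $n_1/n=1$ and $v_2=1-\omega_1$.
\item In Case 2, $n_1/n=n_2/n=1/2$, $v_1=d$ and $v_2=\ell-d/2=1-5d/2$. The last number is at least $1/16$, because $d\le3/8$.
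\end{itemize}
So the weights are nonnegative, and in both cases $2(v_1+v_2)=\tau(\omega)+O(\mu)+o(1)$.

Now add two votes of weight $\gamma$, by Lemma~\ref{lem:fine}, so that
\[
T_i=S_i^0\ \ \text{for each early filler},\qquad T_i=\sum_jw_jm_{gj}-\Gamma_e\ \ \text{for rival $e$ of copy $g$}.
\]
Each correction is a multiple of $\gamma$ of size $O(N)=o(\gamma n)$, so the lemma applies. The late leads change by $O(\gamma N)=o(N)$. This completes the election. It has at most six non-manipulators, and their total weight is within $\epsilon$ of $\tau(\omega)$ when $\mu$ is small and $r$ is large.

A late rival in $R_1$ has $S_i^0=n\ell+t(d-\ell)+O(r)$ with $t>3N$. The same holds in $R_2$ with an extra $nd$. In $R_0$ we have $\Lambda_0=-(v_1+v_2)(\mu+o(1))n$. For small $\mu$, the late rivals therefore satisfy
\begin{equation}\label{eq:late}
S_i^0\ \ge\ T_i\ \ge\ \begin{cases}-n(d-\ell)/2&\text{in }R_0,\\ n\ell+N(d-\ell)&\text{in }R_1,\\ n\ell+N(d-\ell)+nd&\text{in }R_2.\end{cases}
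\end{equation}

\paragraph{The inequalities}
For $s\in\{L,2L,\dots,N\}$, let $\psi_s$ be the continuous function with $\psi_s(0)=0$ that has slope $1$ on $[0,sd]+nd\,\mathbb Z$ and slope $0$ elsewhere. Thus $\psi_s(u+nd)=\psi_s(u)+sd$, and
\[
\psi_s(u)=0\ \text{on }[-(n-s)d,0],\qquad \psi_s(u)=u\ \text{on }[0,sd],\qquad \psi_s(u)=sd\ \text{on }[sd,nd].
\]
This function is subadditive. To check $\psi_s(u+u')-\psi_s(u)\le\psi_s(u')$, we may assume $0\le u'<nd$. The left side is then at most $\min\{u',sd\}=\psi_s(u')$.

Let $h_s(x)=\psi_s(x-(n-s)\ell)$. Given any votes of the manipulators and a rival $c_i$, put
\[
u_j=w_jy_j(i)-(n-s)\ell_j,\qquad D_s(i)=\sum_j\psi_s(u_j)-\psi_s\Bigl(\sum_ju_j\Bigr)\ \ge0 .
\]
Then $D_s(i)+h_s(S_i)=\sum_j\psi_s(u_j)$. Since each vote uses every place once, $\sum_i(D_s(i)+h_s(S_i))$ does not depend on the votes.

\begin{lemma}\label{lem:tight}
There is $\Delta=O(r^2)$ such that, for all votes of the manipulators and all $s\in\{L,2L,\dots,N\}$,
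\[
\sum_i\bigl(D_s(i)+h_s(S_i)-h_s(T_i)\bigr)\le\Delta .
\]
\end{lemma}
\begin{proof}
It is enough to evaluate the left side at the reference votes.

Consider a filler with time $t$. Subtract $nd$ from any $u_j$ of type $\tC$, which does not change $D_s(i)$. By \eqref{eq:ideal},
\[
u_j=\begin{cases}(s-t)\ell_j+O(r)&\text{for types $\tA$ and $\tC$},\\ sd-(s-t)(d-\ell_j)+O(r)&\text{for type $\tB$}.\end{cases}
\]
A stream has type $\tB$ in at most one vote. So $\sum_ju_j$ has the first form if there is no such vote and the second form if there is one, with $\ell$ in place of $\ell_j$.

Let $C'$ be a large constant, and recall that $s$ and $n-s$ are at least $r^5$. If $t\le s-C'r$, all these numbers lie in $[0,sd]$, so $D_s(i)=0$. If $t\ge s+C'r$, the numbers of the first form lie in $[-(n-s)d,0]$ and those of the second form lie in $[sd,nd]$. Again $D_s(i)=0$. Only $O(r)$ fillers remain. For them the two forms are $O(r)$ and $sd+O(r)$, so $D_s(i)=O(r)$.

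Every filler also has $h_s(T_i)=h_s(S_i^0)$. For early fillers, $T_i=S_i^0$. For late fillers, the previous paragraph and \eqref{eq:late} place both numbers in one interval on which $h_s$ is constant. So the fillers contribute $O(r^2)$ in total.

A rival in copy $g$ has
\[
u_j=(s-gL)\ell_j-\eta_j,\qquad T_i-(n-s)\ell=(s-gL)\ell-\eta,
\]
where $\eta_j$ and $\eta$ are nonnegative and $O(r^4)$. If $s\le gL$, these numbers and $\sum_ju_j$ lie in $[-(n-s)d,0]$, so the rival contributes $0$. If $s\ge(g+1)L$, they lie in $[0,s\ell]\subset[0,sd]$, so the rival contributes $S_i^0-T_i$. These differences add up to $0$ over the copy, because $\sum_e\Gamma_e=\sum_e\sum_jw_jz^0_j(e)$.
\end{proof}

\begin{lemma}\label{lem:onlyif}
If the election has a successful manipulation, the 2NMTS instance has a solution.
\end{lemma}
\begin{proof}
In a successful manipulation, all the terms $D_s(i)$ and $h_s(S_i)-h_s(T_i)$ in Lemma~\ref{lem:tight} are nonnegative.

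First take $s=N$. A rival in any copy has $T_i-(n-N)\ell\in[0,N\ell]$, and $\psi_N$ has slope $1$ on $[0,Nd]$. Both $S_i$ and $T_i$ are multiples of $\gamma$. So $S_i>T_i$ implies $h_N(S_i)-h_N(T_i)\ge\gamma$. This happens for at most $\Delta/\gamma<K$ of these rivals. Hence some copy $g$ has $S_i=T_i$ for all its members. In other words, its numbers $z_j=m_{gj}-y_j$ satisfy \eqref{eq:gadget}.

Now take $s=gL$. A rival in copy $g$ has $h_s(T_i)=0$, so $\sum_j\psi_s(u_j)\le\Delta$. Each $u_j$ is at least $-(n-s)\ell_j\ge-(n-s)d$, so each $\psi_s(u_j)$ is nonnegative. Therefore $\psi_s(u_j)\le\Delta<sd$, which forces $u_j\le\Delta$. It follows that
\[
z_j\ge-1-\Delta/w_j>-\min\{P,Q\},
\]
since $P,Q=\Omega(r^3)$. Each $z_j$ is injective on the copy, so Lemma~\ref{lem:gadget}(b) applies.
\end{proof}

\begin{lemma}\label{lem:if}
If the 2NMTS instance has a solution, the election has a successful manipulation.
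\end{lemma}
\begin{proof}
Start from the reference votes, and rearrange each copy among its own places by Lemma~\ref{lem:gadget}(a). The rivals in the copies then have $S_i=T_i$. The fillers keep their sums $S_i^0\ge T_i$.
\end{proof}

The election has size polynomial in $r$ and can be built in polynomial time. Lemmas~\ref{lem:onlyif} and~\ref{lem:if} thus complete the proof of Theorem~\ref{thm:hard}.

\section{Conclusion}

For every fixed number $k\ge2$ of manipulators, with the weights given in the input, each choice of weight ratios falls on one side of a dichotomy. If $V<\tau(w)$, Borda manipulation is in P on some neighborhood of these ratios. If $V\ge\tau(w)$, it is strongly NP-complete on every neighborhood. The threshold depends only on the coalition's total weight and its two heaviest members. It agrees with the conjecture of \cite{std} precisely for balanced coalitions.

Two questions are not settled here. The first is the complexity above the threshold when the weights are prescribed exactly. Proposition~\ref{prop:sharp} shows that the coalition can then lose, but our reduction needs to choose the low-order digits of the weights. The second is where the boundary lies when only two or three non-manipulators are allowed.

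\end{document}
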